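# One More Sensor, One More Scale: Sharp Limits of Gaussian Lifting under Continual Sensor Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Field operators for continual forecasting read a growing sensor network through a normalized Gaussian average. Xie et al. (2026) bound the error of this lift by $O(N^{-1/2})$ for $N$ quasi-uniform sensors in the unit square. We determine how far this rate can be improved by optimizing both the nested layouts and the bandwidth of each period. We consider noiseless $C^2$ fields, fixed coordinates and interior error. ***The obstruction is that layouts differing by a few sensors cannot both look uniform at the same scale.*** For $P\le\sqrt N$ quasi-uniform layouts, each adding one sensor in the central region, the best worst-period error has order

$$N^{-\alpha_P}\big(1+(2/3)^P\log N\big),\qquad \alpha_P=\frac{2\cdot3^{P-1}-2^{P-1}}{3^P-2^P}=1,\ \tfrac45,\ \tfrac{14}{19},\ \tfrac{46}{65},\dots,$$

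with constants independent of $P$. The matching construction prepares a density deficit at a different scale for each future sensor. For fixed $P$, larger batches help only once their size exceeds the order $N^{\alpha_P}$. Without quasi-uniformity, the optimal order for single-sensor expansions is $N^{-5/6}\sqrt{\log N}$, uniformly for $2\le P\le N/2$.

## 1 Introduction

***Normalized Gaussian lifting*** turns scattered measurements into a field without sensor-specific parameters. The Spatio-Temporal Field Operator (STFO) of Xie et al. (2026) uses it to carry one model through $P$ periods with nested sensor sets, fine-tuning the bandwidth in each period. Their consistency and expansion bounds (Theorem 1 and Corollary 1) multiply the lift error by a network constant. Their Lemma 2 bounds that error by $O(N^{-1/2})$ when the layout is quasi-uniform and the bandwidth is proportional to the fill distance.

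This first-order rate is standard for Shepard-type operators (Senger et al., 2017). Smooth fields allow more: on a single regular grid, Poisson summation gives interior error $O(N^{-1}\log N)$ (cf. Maz'ya and Schmidt, 2007). On the other hand, equal-weight quadrature cannot keep a high rate at two consecutive sample sizes (Sobol', 1998; Owen, 2016).

***These results do not determine what a growing network can achieve.*** The quadrature argument subtracts two consecutive estimates of the same quantity. A lift with a retuned bandwidth averages at a new scale in each period, and can partly escape that argument.

We show exactly how far it can escape. An accurate quasi-uniform layout must look uniform over an interval of scales which, in suitable units, contains $[s,s^{2/3}]$. ***Layouts that differ by few sensors need disjoint intervals.*** Fitting $P$ such intervals into the available range gives the exponent $\alpha_P$, and a slightly displaced grid attains it.

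All results concern the interior error on $C^2$ fields, for streams whose expansions meet the central region (Section 2). We make three contributions. ❶ We find the optimal error of quasi-uniform single-sensor streams up to constants, uniformly for $P\le\sqrt N$. ❷ We find the dependence on batch size, both for fixed $P$ and for $6\log\log N\le P\le\sqrt N$. ❸ We find the optimal error of single-sensor streams without quasi-uniformity, and show that this assumption costs a power of $N$ as soon as $P\ge2$.

## 2 Problem Formulation

Let $\Omega=[0,1]^2$, $\Omega_0=[\frac18,\frac78]^2$ and $\Omega_1=[\frac14,\frac34]^2$. Appendix B collects the notation.

***Lift and error.*** Write $g_\sigma(x)=(2\pi\sigma^2)^{-1}e^{-|x|^2/(2\sigma^2)}$. For a finite nonempty layout $S\subset\Omega$, set

$$f_{S,\sigma}(x)=\sum_{t\in S}g_\sigma(x-t),\qquad I_{S,\sigma}\zeta(x)=\frac{\sum_{t\in S}g_\sigma(x-t)\zeta(t)}{f_{S,\sigma}(x)}.$$

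This is the STFO lift. Its interior error is

$$\mathcal E(S,\sigma)=\sup_\zeta\ \sup_{x\in\Omega_0}|I_{S,\sigma}\zeta(x)-\zeta(x)|,$$

where $\zeta\in C^2(\Omega)$ satisfies $|\nabla\zeta|\le1$ and $\|D^2\zeta\|_{\rm op}\le1$.

***Streams.*** An $(N,P,m)$-stream is a chain $S_1\subset\dots\subset S_P\subset\Omega$ with $|S_P|\le N$, in which each batch $S_{p+1}\setminus S_p$ has at most $m$ sensors and meets $\Omega_1$. The last condition prevents all new sensors from being placed away from the evaluated region. Define

$$\mathcal R(N,P,m)=\inf_{\text{streams}}\ \inf_{\sigma_1,\dots,\sigma_P>0}\ \max_{p\le P}\mathcal E(S_p,\sigma_p).$$

The designer thus knows the whole stream in advance.

***Quasi-uniformity.*** Let $h_S=\sup_{x\in\Omega}\operatorname{dist}(x,S)$, and let $q_S$ be half the least distance between sensors. Fix $c_q\in(0,\frac16]$. As in Assumption 1 of Xie et al., $S$ is quasi-uniform if $q_S\ge c_qh_S$. We write $\mathcal R^{\rm qu}$ when every layout of the stream must be quasi-uniform.

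## 3 Methodology

One test function gives all the lower bounds. Two constructions give the main upper bounds.

### 3.1 Scale Probe

The error on linear fields is $\sigma^2\nabla\log f_{S,\sigma}$, so an accurate lift has a slowly varying normalizer (Lemma 1). We test the layout against a band-limited function of width $r$ that has mean zero and is nonnegative outside a disc. Deconvolution bounds the response of an accurate layout, while the sign condition forces a response from any sparse set (Lemma 2). The difference of two layouts from nearby periods is such a set.

### 3.2 Deficit Cascade

Before the first period, we displace a grid so that its density lacks one unit of mass around each future sensor. The deficit for the sensor of period $p$ has width $r_p$, with $r_2<\dots<r_P$. Period $p$ uses a bandwidth slightly above $r_p$. At that scale the installed sensors cancel their deficits, and the remaining deficits are wide enough to cause only a small gradient.

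### 3.3 Dense Reservoir

Without quasi-uniformity, new sensors can enter a region of high density, where each has little weight. The density gradient around this region causes its own bias. Balancing the two effects gives the exponent $5/6$. Filling the region in a pyramid pattern lets it absorb $N/2$ sensors one at a time.

## 4 Results

We answer four questions, for sufficiently large $N$.

- ***RQ1:*** How does the best error depend on the number of periods?
- ***RQ2:*** How large must a batch be to help?
- ***RQ3:*** What does quasi-uniformity cost?
- ***RQ4:*** What roles do the bandwidth and the kernel play?

### 4.1 Number of Periods (RQ1)

Put $\theta_P=(2/3)^{P-1}$, so that $\alpha_P=(2-\theta_P)/(3-2\theta_P)$. Theorem 1 gives, uniformly for $1\le P\le\sqrt N$,

$$\mathcal R^{\rm qu}(N,P,1)\asymp N^{-\alpha_P}(1+\theta_P\log N).\tag{1}$$

| $P$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
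|---|---|---|---|---|---|---|
| $\alpha_P$ | $1$ | $4/5$ | $14/19$ | $46/65$ | $146/211$ | $2/3$ |

For fixed $P$, one further sensor worsens the optimal rate by a power of $N$. The loss saturates after order $\log\log N$ periods, and the logarithm disappears at the same point.

### 4.2 Batch Size (RQ2)

For fixed $P$ and $Pm\le N/2$, Theorem 1 gives

$$\mathcal R^{\rm qu}(N,P,m)\asymp_P\frac{\log N}{\max\{m,N^{\alpha_P}\}}.$$

Batches of up to $N^{\alpha_P}$ sensors are therefore no better than single sensors. Small batches are common: the AIR-Stream network used by Xie et al. starts with 1,087 stations and adds 67, 39 and 9.

### 4.3 Unrestricted Layouts (RQ3)

Theorem 2 gives, uniformly for $2\le P\le N/2$,

$$\mathcal R(N,P,1)\asymp N^{-5/6}\sqrt{\log N}.$$

Here the first added sensor accounts for the whole loss, and the network can then double at no further cost in order. Since $5/6>\alpha_P$ for $P\ge2$, quasi-uniform streams are suboptimal by a power of $N$.

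### 4.4 Bandwidth and Kernel (RQ4)

In the regime $\sigma\asymp h_S$ of Xie et al., their first-order bound is sharp for every quasi-uniform layout. With one bandwidth shared between two quasi-uniform layouts, a single added central sensor already forces error of order at least $N^{-2/3}$ (Corollary 1). For bandwidths between a multiple of $h_S$ and $1$, no positive radial Schwartz kernel improves the exponent in (1) (Corollary 2).

## 5 Conclusion

For smooth fields, the interior error of the STFO lift can be made much smaller than $N^{-1/2}$. The attainable order depends on the number of expansions, their size, and whether sensors may cluster. These are asymptotic statements about the lift with fixed coordinates. They do not address noise, boundary error, coordinate reassignment or the accuracy of a trained forecaster.

### AI use statement

This paper, including its proofs, was written by an AI system.

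## References

- B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.*, 2011.
- S. Ghosh and J. L. Lebowitz. Generalized stealthy hyperuniform processes: maximal rigidity and the bounded holes conjecture. *Comm. Math. Phys.*, 2018.
- F. J. Hickernell, P. Kritzer, F. Y. Kuo and D. Nuyens. Weighted compound integration rules with higher order convergence for all $N$. *Numer. Algorithms*, 2012.
- S. R. Lindemann and S. M. LaValle. Incremental low-discrepancy lattice methods for motion planning. *ICRA*, 2003.
- Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
- V. Maz'ya and G. Schmidt. *Approximate Approximations*. AMS, 2007.
- A. B. Owen. A constraint on extensible quadrature rules. *Numer. Math.*, 2016. arXiv:1404.5363.
- S. Senger, X. Sun and Z. Wu. Optimal order Jackson type inequality for scaled Shepard approximation. arXiv:1702.04764, 2017.
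- I. M. Sobol'. On quasi-Monte Carlo integrations. *Math. Comput. Simulation*, 1998.
- D. Verma, R. Chen and M. Chung. Latent Twin Operator. arXiv:2609.35531, 2026.
- L. Xie et al. More Sensors Only One Field: Rethinking Continual Spatio-Temporal Forecasting. arXiv:2609.31325, 2026.
- V. A. Yudin. Coverings of a sphere, and extremal properties of orthogonal polynomials. *Discrete Math. Appl.*, 1995.

## A Related Work

***Normalized kernel approximation.*** Senger et al. (2017) bound the error of scaled Shepard operators by the modulus of continuity at the fill distance. For the Gaussian encoder on periodic $C^2$ fields, Verma et al. (2026) obtain $O(N^{-1/3})$ in the plane. These bounds, like that of Xie et al. (2026), hold for every admissible layout, whereas we study the best stream. Our upper bound for $P=1$ is essentially the grid computation of Maz'ya and Schmidt (2007). Ma et al. (2024) prove related lower bounds for approximation by a single finite Gaussian mixture. None of these works gives a lower bound that couples nested layouts.

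***Extensible point sets.*** Subtracting two accurate equal-weight rules and examining the added points is due to Sobol' (1998), with extensions by Hickernell et al. (2012) and Owen (2016). This is the closest precedent for our lower bounds, and Corollary 1(ii) is its direct analogue. To our knowledge, the finite-period exponents, the deficit cascade and the exponent $5/6$ are new.

***Tools.*** The gradient identity in Lemma 1 is Tweedie's formula (Efron, 2011). Test functions with limited spectrum are classical in bounding holes of designs (Yudin, 1995) and of stealthy point processes (Ghosh and Lebowitz, 2018). The sequence in Lemma 4 is a standard planar van der Corput ordering (cf. Lindemann and LaValle, 2003). The cascade moves points by a triangular map of Knothe–Rosenblatt type.

## B Notation and Symbols

| Symbol | Meaning |
|---|---|
| $N,P,m$ | Sensor budget, number of periods, batch-size bound |
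| $\Omega_0,\Omega_1$ | Evaluated region, central region |
| $f=f_{S,\sigma}$ | Normalizer of the lift |
| $b,v$ | First and second moments of the lift weights |
| $Q_r(T;x)$ | Probe response of a set $T$ at radius $r$ |
| $M$ | $\max\{m,N^{\alpha_P}\}$ |
| $\ell$ | $\log(eMN^{-2/3})$ |

## C Full Proofs

We first relate the error to the normalizer and construct the probe. We then estimate Gaussian sums over grids and prove the two theorems.

### C.1 Conventions and Assumptions

Unless stated otherwise, the constants $c,C>0$ and the threshold for "large $N$" depend only on $c_q$. We use $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. Fix a real radial function $\phi$ with $\hat\phi\in C_c^\infty(\mathbb R^2)$, $0\le\hat\phi\le1$ and $\hat\phi=1$ on the unit disc. By the Paley–Wiener theorem, $\phi$ is entire, and it and its derivatives decay rapidly on each tube $|\operatorname{Im}z|\le C$.

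***Shell counting.*** Area comparison gives $q_S\asymp h_S\asymp|S|^{-1/2}$ for quasi-uniform $S$. If the points of $T$ are at least $d$ apart, summing over annuli gives

$$\sum_{t\in T}(1+|x-t|/\sigma)^2g_\sigma(x-t)\le C(d^{-2}+\sigma^{-2}).\tag{2}$$

### C.2 Moments and the Scale Probe

Let $a_t(x)=g_\sigma(x-t)/f(x)$, and put

$$b(x)=\sum_{t\in S}a_t(x)(t-x),\qquad v(x)=\sum_{t\in S}a_t(x)|t-x|^2.$$

**Lemma 1 (Moments and bandwidth).** On $\Omega_0$ we have $|b|\le\mathcal E$ and $v\le3\mathcal E$. Conversely, $\mathcal E\le\sup_{\Omega_0}(|b|+v/2)$. Moreover,

$$b=\sigma^2\nabla\log f,\qquad v=2\sigma^2+\sigma^4\frac{\Delta f}{f}=2\sigma^2+\sigma^2\operatorname{div}b+|b|^2.\tag{3}$$

If

$$|S|\le N\quad\text{and}\quad\mathcal E(S,\sigma)\le\epsilon\le\tfrac18N^{-1/2},\tag{4}$$

then $(192N)^{-1}\le\sigma^2\le3\epsilon$, and every point of $\Omega_0$ lies within $\sqrt{3\epsilon}$ of $S$.

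*Proof.* Test the lift on linear fields and on $y\mapsto|y-x|^2/3$. The converse is Taylor's theorem, and (3) follows by differentiating $g_\sigma$.

Assume (4). By the divergence theorem, the mean of $\operatorname{div}b$ over $\Omega_0$ has modulus at most $16\epsilon/3\le1$. The mean $\bar v$ therefore satisfies $\sigma^2\le\bar v\le3\sigma^2+\epsilon^2$. In particular $\sigma^2\le3\epsilon$.

Next, $v\ge\operatorname{dist}(\cdot,S)^2$, which gives the covering claim. Discs of radius $\frac14N^{-1/2}$ around the sensors cover less than half of $\Omega_0$. Thus $\bar v\ge1/(32N)$, and $3\sigma^2\ge1/(64N)$. ∎

Suppose $S$ is quasi-uniform, $N/2\le|S|\le2N$ and $N^{-1/2}\le\sigma\le\frac18$. Counting sensors within distance $\sigma+h_S$ gives $f\ge cN$ on $\Omega_0$. Then (2) gives $v\le C\sigma^2$, so

$$\mathcal E(S,\sigma)\le C\sigma^2\Big(1+N^{-1}\sup_{\Omega_0}|\nabla f|\Big).\tag{5}$$

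***The probe.*** Choose $a>0$ so that $\psi_0(y)=(|y|^2-a^2)\phi(y)^2$ has integral zero. By analyticity, $\phi\ne0$ on some circle of radius $a'>a$. Put $\psi(y)=\psi_0(a'y)/\psi_0((a',0))$. Then

$$\hat\psi\in C_c^\infty,\qquad\hat\psi(0)=0,\qquad\psi=1\text{ on }|y|=1,\qquad\psi\ge0\text{ on }|y|\ge1.$$

Define $Q_r(T;x)=\sum_{t\in T}\psi((x-t)/r)$, and let $\tau=N^{-1/5}$.

**Lemma 2 (Probe response).**

(a) If $\operatorname{dist}(x,T)=r$, then $Q_r(T;x)\ge1$. Such a point $x\in\Omega_1$ exists whenever $T$ meets $\Omega_1$ and $16r^2|T|\le1$.

(b) Assume (4) and let $N$ be large. For $x\in\Omega_1$ and $0<r\le N^{-1/3}$,

$$|Q_r(S;x)|\le C\,\frac{\epsilon r^3}{\sigma^2}\,e^{C\sigma^2/r^2}\Big(N+\sup_{B(x,\tau)}f\Big).$$

*Proof.* (a) Every term is nonnegative and one equals $1$. Discs of radius $r$ around $T$ have total area at most $\pi/16<|\Omega_1|$. Hence the distance to $T$ takes on $\Omega_1$ both the value $0$ and a value above $r$. By continuity it takes the value $r$.

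(b) Write $\hat\psi(\xi)=\xi\cdot\int_0^1\nabla\hat\psi(u\xi)\,du$ and multiply by a cutoff. This gives $\hat\psi=i\xi\cdot X$ with $X\in C_c^\infty(\mathbb R^2;\mathbb C^2)$. For $\lambda=\sigma/r$, define $\hat G_\lambda=Xe^{\lambda^2|\xi|^2/2}$. Integration by parts gives

$$|G_\lambda(y)|\le Ce^{C\lambda^2}(1+|y|)^{-9}.$$

We have $\psi(u)=\int G_\lambda(y)\cdot\nabla g_\lambda(u-y)\,dy$. Rescaling and summing over $S$ yields

$$Q_r(S;x)=r^3\int G_\lambda(y)\cdot\nabla f(x-ry)\,dy.$$

Where $|ry|\le\tau$, the point $x-ry$ lies in $\Omega_0$, and (3) gives $|\nabla f|\le\epsilon\sigma^{-2}f$. For the rest of the integral, use $\|\nabla f\|_{L^1}\le CN/\sigma\le CN^{3/2}$. That part is at most

$$Ce^{C\lambda^2}(r/\tau)^9r^{-2}N^{3/2}\le Ce^{C\lambda^2}N^{3/2-8/15}\le Ce^{C\lambda^2}N.$$

Since $\epsilon/\sigma^2\ge\frac13$, the claim follows. ∎

If $S$ is also quasi-uniform, then $f\le CN$ by (2) and Lemma 1. Hence

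$$|Q_r(S;x)|\le C_1N\epsilon\,r^3\sigma^{-2}e^{C_1\sigma^2/r^2}\qquad(x\in\Omega_1,\ r\le N^{-1/3}).\tag{6}$$

### C.3 Gaussian Sums over Grids

**Lemma 3 (Deformed grids).** Let $n$ be a large integer, $h=1/n$, $\eta=4h\log n$ and $\Lambda=h(\mathbb Z+\frac12)^2$. Let $\Phi$ be a holomorphic $\mathbb C^2$-valued map near the tube $\{z\in\mathbb C^2:|\operatorname{Im}z|\le\eta\}$, real on $\mathbb R^2$. Suppose that on this tube

$$\|D\Phi\|\le n,\qquad u\cdot(\operatorname{Re}D\Phi)u\ge\tfrac12|u|^2\quad(u\in\mathbb R^2).$$

Put $S=\{x\in\Omega:\Phi(x)\in\Lambda\}$ and $\rho=n^2\det D\Phi$. If $4h^2\log n\le\sigma^2\le h$, then

$$|D^j(f_{S,\sigma}-g_\sigma*\rho)|\le C\quad\text{on }\Omega_0,\qquad j=0,1,2.$$

*Proof.* On $\mathbb R^2$, the map $\Phi$ is strongly monotone and Lipschitz, so it is a bi-Lipschitz diffeomorphism. Cauchy's estimates bound its higher derivatives. Thus $y\mapsto D^jg_\sigma(x-\Phi^{-1}y)$ is a Schwartz function. Poisson summation and a change of variables give

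$$\sum_{t\in\Phi^{-1}\Lambda}D^jg_\sigma(x-t)=\sum_{k\in\mathbb Z^2}(-1)^{k_1+k_2}\int D^jg_\sigma(x-t)\rho(t)e^{2\pi ik\cdot\Phi(t)/h}\,dt.$$

The term $k=0$ is $D^j(g_\sigma*\rho)$. For $k\ne0$, shift the contour by $i\eta k/|k|$. Integrating the hypothesis on $\operatorname{Re}D\Phi$ along the shift gives $k\cdot\operatorname{Im}\Phi\ge|k|\eta/2$. The exponential therefore has modulus at most $n^{-4\pi|k|}$.

Also $|\rho|\le n^4$, and the shifted Gaussian factor has $L^1$ norm at most $C\sigma^{-2}e^{\eta^2/\sigma^2}\le Cn^6$. The nonzero frequencies contribute at most $C\sum_{k\ne0}n^{10-4\pi|k|}\le C$.

Finally, the points outside $\Omega$ are $h^2$-separated and at distance at least $\frac18$ from $\Omega_0$. They contribute at most $n^Ce^{-cn}$. ∎

Let $d(0),\dots,d(3)$ be $(0,0),(1,1),(1,0),(0,1)$. For $i=\sum_ji_j4^j$ in base four, put $y_i=\sum_j2^{-j-1}d(i_j)$ and $V_n=\{y_0,\dots,y_{n-1}\}$.

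If $4^J\le n<4^{J+1}$, then $V_n$ contains $2^{-J}\mathbb Z^2\cap[0,1)^2$ and lies in $2^{-J-1}\mathbb Z^2$. So $q_{V_n}/h_{V_n}\ge1/(4\sqrt2)>\frac16$ for $n\ge2$.

**Lemma 4 (Dyadic prefixes).** If $4^k$ divides $n$ and $\sigma\ge2^{-k-1}$, then

$$|D^jf_{V_n+\mathbb Z^2,\sigma}|\le C\,2^{k(2+j)}e^{-2\pi^24^k\sigma^2},\qquad j=1,2.$$

*Proof.* A block of $4^a$ indices starting at a multiple of $4^a$ gives, after periodization, a translate of $2^{-a}\mathbb Z^2$. By the base-four expansion of $n$, the set $V_n+\mathbb Z^2$ is a disjoint union of at most three such translates for each $a\ge k$. Poisson summation bounds the $j$-th derivative for one translate by $C2^{a(2+j)}e^{-2\pi^24^a\sigma^2}$. Sum over $a\ge k$. ∎

### C.4 Quasi-Uniform Streams

**Theorem 1 (Optimal error of quasi-uniform streams).** Let $N$ be large, $1\le P\le\sqrt N$, $m\ge1$ and $Pm\le N/2$. Put $M=\max\{m,N^{\alpha_P}\}$ and $\ell=\log(eMN^{-2/3})$. Then

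$$c\,\min\Big\{1,\frac M{Pm}\Big\}\frac\ell M\ \le\ \mathcal R^{\rm qu}(N,P,m)\ \le\ C\,\frac\ell M.$$

If $P\ge6\log\log N$, the minimum can be replaced by $1$.

For $m=1$ the minimum equals $1$. Since $\alpha_P-\frac23=\theta_P/(9-6\theta_P)$, this proves (1).

*Proof of the lower bound.* Suppose that every period has error at most $\epsilon=\delta\ell/M$, where $\delta\le\delta_0$ and $\delta_0$ is a small constant. Since $N^{2/3}\le M\le N$, we have $\ell\ge1$ and $\ell/M\le N^{-2/3}$. Thus (4) holds, and every $S_p$ meets $\Omega_1$.

***Step 1: quiet radii.*** Call $r$ *quiet* for period $p$ if $|Q_r(S_p;x)|<\frac12$ on $\Omega_1$. Put

$$A=4\sqrt{C_1},\qquad r_p=A\sigma_p/\sqrt\ell,\qquad s_p=Nr_p/M.$$

By Lemma 1, for small $\delta_0$,

$$r_p\le R:=A\sqrt{3\delta/M},\qquad s_p\le e^{-3/2}NM^{-3/2}=e^{-3\ell/2}.\tag{7}$$

Consider $r=Ms/N$ with $s\in[s_p/4,s_p^{2/3}]$. Then $r\le N^{-1/3}$ by (7), and (6) becomes

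$$|Q_r(S_p;x)|\le C_1A^2\delta\,F(s),\qquad F(s)=\frac{s^3}{s_p^2}\exp\Big(\frac{\ell s_p^2}{16s^2}\Big).$$

The function $\log F$ is convex in $\log s$. At the endpoints,

$$F(s_p/4)\le s_pe^\ell\le1,\qquad F(s_p^{2/3})\le\exp(\ell e^{-\ell}/16)\le2.$$

So $F\le2$ on the whole interval. For small $\delta_0$, all these radii are quiet for $p$.

***Step 2: two exclusions.*** If $r_p\le N^{-1/2}$, Lemma 2(a) with $T=S_p$ and $r=r_p/4$ contradicts Step 1. Hence

$$s_p>N^{1/2}/M.\tag{8}$$

Now let $r$ be quiet for two distinct periods $p,p'$, and let $T$ be the difference of their layouts. Then $|Q_r(T;\cdot)|<1$ on $\Omega_1$. The set $T$ meets $\Omega_1$ and has at most $|p-p'|m$ points, so Lemma 2(a) forces

$$16r^2|p-p'|m>1.\tag{9}$$

***Step 3: ordering the scales.*** Call $p$ *fine* if $16r_p^2Pm\le1$. If $p\ne p'$ are fine and $s_p\le s_{p'}$, then $s_{p'}>s_p^{2/3}$. Otherwise $r_{p'}$ would be quiet for both, contradicting (9).

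If there are $P'\ge1$ fine periods, sorting their scales and using (8) gives

$$\max_ps_p>(N^{1/2}/M)^{\theta_{P'}}.\tag{10}$$

Take $\delta=\delta_0\min\{1,M/(Pm)\}$. By (7), every period is fine. The inequality $M\ge N^{\alpha_P}$ is equivalent to $(N^{1/2}/M)^{\theta_P}\ge NM^{-3/2}$. So (10) contradicts (7), which proves the general lower bound.

***Step 4: long streams.*** Let $P\ge6\log\log N$ and $\delta=\delta_0$. Assign $p$ to class $j\ge0$ if $2^{-j-1}R<r_p\le2^{-j}R$, and put $u_j=16\cdot4^{-j}R^2m$.

For two periods in class $j$, the smaller of their radii is quiet for both. By (9), their indices differ by more than $1/u_j$. The class therefore has at most $1+Pu_j$ members. If one of them is not fine, then $Pu_j>1$. Hence the number of periods that are not fine is at most

$$2P\sum_{j\ge0}u_j\le128A^2\delta_0P\le P/2.$$

Thus $P'\ge3\log\log N$, which gives $\theta_{P'}\log N\le\frac32$. Now (10) yields $\max_ps_p>N^{-\theta_{P'}/2}\ge e^{-3/4}$, contradicting (7). ∎

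*Proof of the upper bound.*

***Large batches.*** Suppose $m\ge N^{\alpha_P}$, and choose $k$ with $m/4<4^k\le m$. Let $n_1<\dots<n_P$ be the $P$ largest multiples of $4^k$ not exceeding $N$. All exceed $N/2$. Take $S_p=V_{n_p}$ and $\sigma_p^2=\ell/m$. Each batch is a grid of spacing $2^{-k}$, so it meets $\Omega_1$.

Since $\sigma_p\le N^{-1/3}$, periodization changes $\nabla f$ on $\Omega_0$ by $o(1)$. Lemma 4 then gives $|\nabla f|\le Cm^{3/2}e^{-4\ell}+1\le CN$. By (5), the error is at most $C\ell/m$.

***Small batches.*** Suppose $m<N^{\alpha_P}$. We add one sensor per period. Let $n=\lfloor\sqrt N\rfloor-1$ and $h=1/n$. The layouts will have at most $n^2+P-1\le N$ sensors. Replacing $N$ by $n^2$ changes $\ell/M$ by a bounded factor, so from now on we write $N=n^2$ and $M=N^{\alpha_P}$. Put

$$\ell_j=(2/3)^{j-1}(\alpha_P-\tfrac12)\log N,\qquad1\le j\le P.$$

The definition of $\alpha_P$ gives $\ell_P=\frac32\log(MN^{-2/3})$. Also $\ell_1\ge\frac16\log N$.

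If $\ell_P<3$, then $\ell/M\asymp N^{-2/3}$. Take $S_1=\Lambda\cap\Omega$ and $\sigma_p=N^{-1/3}$. Add points of $h\mathbb Z^2\cap\Omega_1$ that are $N^{-1/3}$-separated; there is room for $cN^{2/3}\ge P$ of them. The layouts are quasi-uniform. Lemma 3 with $\Phi=\mathrm{id}$, together with (2), gives $|\nabla f|\le CN$, and (5) finishes this case.

***Scales of the cascade.*** Now let $\ell_P\ge3$, and define

$$r_j=\frac{M}{N\ell_P}\,\ell_je^{-\ell_j},\qquad\sigma_j^2=12\,\ell_jr_j^2.$$

Direct substitution gives $r_1=h/\theta_P\ge h$ and $r_P=M^{-1/2}$. For $j<P$ it gives

$$\frac{r_{j+1}}{r_j}=\frac23e^{\ell_j/3}\ge2,\qquad\frac{\sigma_j^2}{Nr_{j+1}^3}=\frac{81}2\,\frac{\ell_P}M.\tag{11}$$

In particular, $r_2\ge\frac23N^{1/18}h$ if $P\ge2$, and

$$4h^2\log n\le\sigma_1^2\le\dots\le\sigma_P^2=12\ell_P/M\le h.$$

***Layouts of the cascade.*** Choose any distinct points $z_2,\dots,z_P\in h\mathbb Z^2\cap\Omega_1$. Put

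$$W(x)=\int_{-\infty}^0\phi(x_1+u,x_2)\,du,\qquad w(x)=h^2\sum_{j=2}^P\frac1{r_j}W\Big(\frac{x-z_j}{r_j}\Big),$$

and $\Phi(x)=(x_1-w(x),x_2)$. For $P=1$ this means $\Phi=\mathrm{id}$.

The function $W$ is entire, and $W,\nabla W$ are bounded on $|\operatorname{Im}z|\le1$. Since $\eta\le r_2$ and the $r_j$ grow geometrically, on the tube of Lemma 3 we have

$$|w|\le Ch^2/r_2=o(h),\qquad|\nabla w|\le Ch^2/r_2^2=o(1),$$

uniformly in $P$. Lemma 3 therefore applies, with

$$\rho=N-\sum_{j=2}^P\phi_j,\qquad\phi_j(x)=r_j^{-2}\phi\big((x-z_j)/r_j\big).$$

Let $S_1=\Phi^{-1}(\Lambda)\cap\Omega$ and $S_p=S_1\cup\{z_2,\dots,z_p\}$. The set $S_1$ consists of the $n^2$ cell centers, each moved horizontally by at most $h/4$. The $z_j$ are cell corners. So $q_{S_p}\ge h/4$ and $h_{S_p}\le h$.

***Error in period $p$.*** By Lemma 3, $\nabla f_{S_p,\sigma_p}$ differs on $\Omega_0$ by $O(1)$ from

$$\sum_{2\le j\le p}\nabla g_{\sigma_p}*(\delta_{z_j}-\phi_j)-\sum_{j>p}g_{\sigma_p}*\nabla\phi_j.$$

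The second sum is empty if $p=P$. Otherwise it is at most $C\sum_{j>p}r_j^{-3}\le Cr_{p+1}^{-3}$. By (11), it contributes at most $C\ell_P/M$ to (5).

The Fourier transform of $\delta_{z_j}-\phi_j$ is bounded by $1$ and vanishes for $|\xi|\le1/r_j$. Hence the first sum is at most

$$C\sum_{j\le p}\int_{|\xi|>1/r_j}|\xi|e^{-\sigma_p^2|\xi|^2/2}d\xi\le C\sigma_p^{-3}\sum_{j\le p}e^{-3\ell_p4^{p-j}}\le C\sigma_p^{-3}e^{-\ell_p}.$$

Its contribution to (5) is at most $Ce^{-\ell_p}/(Nr_p)=C\ell_P/(M\ell_p)\le C/M$. Together with $\sigma_p^2\le12\ell_P/M$, these bounds give $\mathcal E(S_p,\sigma_p)\le C\ell/M$. ∎

**Corollary 1 (Restricted bandwidths).**

(i) If $S$ is quasi-uniform, $|S|$ is large and $\sigma\le c_+h_S$, then $\mathcal E(S,\sigma)\ge c\,h_S$, where $c$ also depends on $c_+$.

(ii) For large $N$, a quasi-uniform $(N,2,1)$-stream with $\sigma_1=\sigma_2$ has error at least $cN^{-2/3}$ in one of its periods.

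*Proof.* (i) Put $N=|S|\asymp h_S^{-2}$ and $\epsilon=\mathcal E(S,\sigma)$. We may assume (4). Lemma 2(a) and (6) with $r=\frac14N^{-1/2}$ give $1\le C\epsilon N^{1/2}$.

(ii) Steps 1 and 2 use only $N^{2/3}\le M\le N$. Apply them with $M=N^{2/3}$ and $\delta=\delta_0$. The radius $r_1=r_2\le N^{-1/3}$ is quiet for both periods, contradicting (9). ∎

**Corollary 2 (Other kernels).** Replace the Gaussian by a positive radial Schwartz function $\kappa$, and require $c_-h_{S_p}\le\sigma_p\le1$ for a fixed $c_->0$. For large $N$ and $P\le\sqrt N$, every quasi-uniform $(N,P,1)$-stream has error at least $cN^{-\alpha_P}$ in some period. The constant and the threshold also depend on $\kappa$ and $c_-$.

*Proof.* Let $M=N^{\alpha_P}$, and suppose all errors are at most $\epsilon=\delta/M$. Fix a period and write $f^\kappa=\sum_t\sigma^{-2}\kappa((\cdot-t)/\sigma)$. Shell counting gives $f^\kappa\le Ch_S^{-2}\le CN$. As before, $|b|\le\epsilon$ and $v\le3\epsilon$ on $\Omega_0$.

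Some point of $\Omega_1$ is at distance at least $ch_S$ from $S$, so $h_S^2\le C\epsilon$. If $\sigma/h_S$ exceeds a large constant, the annulus with radii $\sigma/16$ and $\sigma/8$ about the center of $\Omega$ contains at least $c\sigma^2/h_S^2$ sensors. Then $v\ge c\sigma^2$ at the center. In either case $\sigma^2\le C\epsilon$.

Let $H$ be the positive, rapidly decreasing radial function with $\nabla H(u)=-u\kappa(u)$. Then $\sigma^2\nabla f^H=bf^\kappa$. Since $\hat H(0)>0$, the functions $X(\xi)/\hat H(\lambda\xi)$ have uniformly bounded derivatives for all $\lambda$ up to some $\lambda_0>0$. Using them as $\hat G_\lambda$ in the proof of Lemma 2(b), with $f^H$ in place of $f$, gives

$$|Q_r(S;x)|\le CN\epsilon r^3\sigma^{-2}\qquad(x\in\Omega_1,\ \sigma/\lambda_0\le r\le N^{-1/3}).$$

Set $r_p=4\sigma_p/\lambda_0$ and $s_p=Nr_p/M$. For small $\delta$, we have $s_p<NM^{-3/2}$ and every period is fine. The probe bound reads $C\delta s^3/s_p^2$, so all radii with $s\in[s_p/4,s_p^{2/3}]$ are quiet. Steps 2 and 3 give the same contradiction. ∎

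### C.5 Unrestricted Streams

**Theorem 2 (Optimal error of unrestricted streams).** For large $N$ and $2\le P\le N/2$,

$$c\,N^{-5/6}\sqrt{\log N}\ \le\ \mathcal R(N,P,1)\ \le\ C\,N^{-5/6}\sqrt{\log N},$$

with absolute constants.

*Proof of the lower bound.* Let $\epsilon$ be the larger error of the first two periods. We may assume $\epsilon\le N^{-5/6}\sqrt{\log N}$. For both periods, Lemma 1 gives

$$|\nabla\log f|\le\epsilon/\sigma^2\le192N\epsilon\le1/\tau\quad\text{on }\Omega_0.\tag{12}$$

***Both bandwidths are large.*** Fix one period and put $r=\frac1{12}N^{-1/2}$. The set $\{f>64N\}$ has area at most $\frac1{64}$, and the $r$-neighborhood of $S$ has area at most $\frac\pi{144}$. Some $x_0\in[\frac38,\frac58]^2$ therefore avoids both.

The sensor nearest to $x_0$ is within $\sqrt{3\epsilon}\le\tau$. Moving toward it, we reach $x\in\Omega_1$ with $\operatorname{dist}(x,S)=r$. By (12), $f\le CN$ on $B(x,\tau)$. Lemma 2 and $\sigma^{-2}\le192N$ give $1\le C\epsilon N^{1/2}e^{CN\sigma^2}$. Since $\epsilon N^{1/2}\le N^{-1/4}$,

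$$\sigma^2\ge c\,\frac{\log N}N.\tag{13}$$

***The density is limited.*** Label the two periods $(S,\sigma)$ and $(S',\sigma')$ so that $\sigma\le\sigma'$. Put $L=\epsilon/\sigma'^2\ge\frac13$, and fix $x\in\Omega_1$.

On the disc of radius $1/(24L)$ about $x$, which lies in $\Omega_0$, we have $f_{S',\sigma'}\ge cf_{S',\sigma'}(x)$. The total integral is at most $N$, so $f_{S',\sigma'}(x)\le CNL^2$.

The function $f_{S,\sigma'}$ is a Gaussian average of $f_{S,\sigma}$ with variance $\sigma'^2-\sigma^2\le\tau^2$. The layouts differ by one sensor, so (12) gives

$$f_{S,\sigma}(x)\le Cf_{S,\sigma'}(x)\le C\big(f_{S',\sigma'}(x)+\sigma'^{-2}\big)\le CNL^2.$$

By (12), both bounds extend to $B(x,\tau)$.

***Probing the new sensor.*** Take $r=\sigma'\le N^{-1/3}$, and choose $x\in\Omega_1$ at distance $r$ from the new sensor. Lemma 2 gives

$$1\le|Q_r(S;x)|+|Q_r(S';x)|\le C\,\frac{\epsilon\sigma'^3}{\sigma^2}\,NL^2=\frac{CN\epsilon^3}{\sigma^2\sigma'}.$$

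By (13), $\epsilon^3\ge cN^{-5/2}(\log N)^{3/2}$. ∎

*Proof of the upper bound.* Let $n=\lfloor\sqrt N/8\rfloor$ and $h=1/n$. All periods use $\sigma=2h\sqrt{\log n}$. Put $L=N^{-1/3}/\sigma\asymp N^{1/6}/\sqrt{\log N}$.

***The reservoir.*** Let $U(t)=t+\arctan(L(t-\frac12))$ and $\Phi(x)=(U(x_1),U(x_2))$. For $|\operatorname{Im}t|\le1/(2L)$ we have $\operatorname{Re}U'\ge1$ and $|U'|\le1+\frac43L\le n$. Since $\eta\le1/(2L)$, Lemma 3 applies. The layout $S_1=\Phi^{-1}(\Lambda)\cap\Omega$ has at most $25n^2\le N/2$ sensors.

Its density is $\rho=n^2U'(x_1)U'(x_2)\ge n^2$. On the real line $|U''|\le LU'$, so $\log\rho$ is $2L$-Lipschitz. As $\sigma L\le1$, Lemma 3 gives, on $\Omega_0$,

$$f\ge c\rho,\qquad|\nabla f|\le CL\rho,\qquad\sigma^2|\Delta f|\le C\rho\tag{14}$$

for $f=f_{S_1,\sigma}$. We show that (14) persists as sensors are added.

***The pyramid.*** Let $J=\lceil N^{1/3}\rceil$ and $k^*(z)=(J-\|z\|_\infty)_+$ for $z\in\mathbb Z^2$. Consider the points

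$$o+\sigma(z+y_i),\qquad z\in\mathbb Z^2,\quad0\le i<k^*(z).$$

Here $o$ lies within $\sigma$ of the center of $\Omega$ and is chosen so that these points avoid $S_1$. There are $\sum_{j=1}^J(2j-1)^2\ge N$ of them. All lie within sup-distance $2/L$ of the center, and hence in $\Omega_1$. Add the first $P-1$ in order of increasing $i$, breaking ties arbitrarily.

Let $T$ be the set added by some period. In the cell $o+\sigma(z+[0,1)^2)$ it equals $o+\sigma(z+V_{k(z)})$ for a count $k(z)$. If $i$ is the current layer, then $k(z)-\min\{k^*(z),i\}\in\{0,1\}$. Therefore

$$|k(z)-k(z')|\le\|z-z'\|_\infty+1.$$

Let $x$ lie in cell $z_0$, and compare $T$ with the periodic set $o+\sigma(V_{k(z_0)}+\mathbb Z^2)$. Apply Lemma 4 with exponent $k=0$ and bandwidth $1$, and rescale. For $j=1,2$, the Gaussian sum over the periodic set has $j$-th derivative at most $C\sigma^{-2-j}$. The two sets differ by at most $\|z-z_0\|_\infty+1$ points in cell $z$. Summing the Gaussian tails over cells gives

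$$|D^jf_{T,\sigma}(x)|\le C\sigma^{-2-j},\qquad j=1,2.$$

Within sup-distance $3/L$ of the center we have $\rho\ge cNL^2$. Since $\sigma^{-3}=NL^3$ and $\sigma^{-2}\le N$, these derivatives satisfy the upper bounds in (14). Elsewhere, $x$ is at distance at least $1/L=\sigma N^{1/3}$ from $T$, and the derivatives are $o(1)$. Adding sensors only increases $f$, so (14) holds in every period.

By (3), $|b|\le C\sigma^2L$ and $v\le C\sigma^2$ on $\Omega_0$. Lemma 1 now gives, for every $p$,

$$\mathcal E(S_p,\sigma)\le C\sigma^2L=C\sigma N^{-1/3}\le CN^{-5/6}\sqrt{\log N}.\qquad∎$$
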